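# Rings Are the Only Safe Cycles: Throughput Guarantees for Networks of LLM Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

AI agents pass requests from one LLM server to another, and the resulting routing graph often has cycles. Dai, Deng, Li and Peng proved that Orca and Sarathi-Serve are throughput-optimal when no cycle passes through distinct servers. We determine what a cycle costs. For every directed graph and each of the two algorithms, we find, up to its boundary, the set of loads at which all workloads on that graph are stable. Sarathi-Serve keeps the full capacity of a ring, whatever the token sizes, entry points and number of laps. On every other strongly connected group of servers, its worst-case capacity is that of one server, so one extra arc can divide the guaranteed throughput of $S$ servers by $S$. Orca suffers this loss even on a ring. With a token budget of one, the result also characterizes the routing graphs on which classical multiclass FIFO networks are always stable.

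**Keywords:** LLM inference, AI agents, FIFO networks, stability region, routing graphs

## 1 Introduction

An AI agent completes a task through a sequence of LLM requests, often on several servers. Each server processes tokens in batches, and a scheduling algorithm decides which tokens enter each batch. Orca (Yu et al., 2022) takes prefill tokens first. Sarathi-Serve (Agrawal et al., 2024) takes decode tokens first.

Dai et al. (2025) built a queueing model for these systems. They proved that both algorithms are throughput-optimal on one server and on any directed acyclic graph (DAG) of servers. They also simulated an unstable two-server cycle and recommended acyclic deployments. That example uses class priorities, which neither algorithm has. Moreover, some cycles are hard to avoid. A generator and a critic on separate servers form one. So do a prefill server and a decode server as soon as an agent takes a second turn. We therefore ask:

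> *Given only the routing graph, how much load can Orca and Sarathi-Serve be guaranteed to carry?*

Table 1 gives the answer, with $\rho_s$ the load of server $s$. A *ring* is a directed cycle on at least two servers, with no chord and no loop.

**Table 1.** The sharp stability guarantee, to be imposed on each strongly connected component.

| Component | Sarathi-Serve | Orca |
|---|---|---|
| One server (Dai et al., 2025) | $\rho_s<1$ | $\rho_s<1$ |
| Ring | $\max_s\rho_s<1$ | $\sum_s\rho_s<1$ |
| Any other | $\sum_s\rho_s<1$ | $\sum_s\rho_s<1$ |

The table rests on three results.

- **Sarathi-Serve is throughput-optimal on every ring.** Agents may enter and leave anywhere, make a random number of laps, and have different token sizes on each lap. The proof uses a maximum principle for the fluid model.
- **Every other component is worth one server in the worst case.** Whenever its loads sum to more than one, we construct a workload that destabilizes both algorithms.
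- **Orca loses the same amount on rings.** The two algorithms have equal throughput on every DAG, but their guarantees differ by a factor of $S$ on a ring of $S$ equally loaded servers.

### 1.1 Background

**FIFO networks.** Lu and Kumar (1991) and Rybko and Stolyar (1992) showed that priorities can destabilize a network whose stations all have load below one. Bramson (1994a) and Seidman (1994) did the same for first-in-first-out (FIFO) service. Bramson (1994b) reached arbitrarily small loads by using many stations. These constructions choose their own graph. Ours works on every graph that admits instability and reaches the exact threshold. We borrow Bramson's device of delaying jobs by repeated short visits, and the induction over growing cycles used in these papers.

FIFO is known to be stable when all classes at a station have the same mean service time (Bramson, 1996), and on the four-class network of Rybko and Stolyar. The sufficiency of $\sum_s\rho_s<1$ is also standard; see Leahu et al. (2016).

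**Stable topologies.** If each job makes at most one lap, a ring is stable under every work-conserving policy (Dai and Weiss, 1996; Tassiulas and Georgiadis, 1996). This fails with two laps, as the three-station ring of Dai et al. (1999) shows; see also Zhao et al. (2023).

The closest precursor of our ring theorem is Winograd and Kumar (1996). They derive stable FIFO topologies from a burstiness bound for tandem sections under deterministic arrival constraints. We have not consulted their full text, and we claim no priority for deterministic special cases it may cover, such as repeated passes through one tandem section. Characterizations of stable graphs also exist in adversarial packet routing (Àlvarez et al., 2004; Weinard, 2006), where packets have unit size and do not repeat links.

**LLM inference.** Recent stability results such as Nie et al. (2026) and Ao et al. (2026) concern memory limits within a server. We keep the token-budget model of Dai et al. (2025) and vary the graph.

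## 2 LLM Network Setup

### 2.1 Iteration-level batch serving

Time is slotted. A request has $v_p\ge1$ prefill tokens and $v_d\ge1$ decode tokens. A batch may contain any number of its prefill tokens. Once these are finished, each later batch may contain one of its decode tokens.

Server $s$ has token budget $b_s$, and a batch of $b\le b_s$ tokens takes $t^s_b\in\mathbb N$ slots. We assume
$$t^s_b\le t^s_{b_s},\qquad b/t^s_b\le c_s:=b_s/t^s_{b_s}.$$
The piecewise constant processing times of Dai et al. (2025) satisfy both conditions.

A free, nonempty server starts a batch at once and fills it as far as the budget permits.

- **Sarathi-Serve** takes decode tokens, oldest request first, and then prefill tokens, oldest request first.
- **Orca** takes prefill tokens, oldest request first, and then decode tokens, oldest request first.

Age refers to arrival at the server.

### 2.2 AI-agent workloads

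A *workload* has finitely many request classes, and $\mathcal J_s$ is the set of classes at server $s$. Token sizes are bounded and i.i.d. within each class. External arrivals are i.i.d. across slots, with mean $\alpha_j<\infty$ for class $j$. A slot has no arrivals with positive probability.

An agent that completes a class-$i$ request issues a class-$j$ request with probability $p_{ij}$ and otherwise leaves. The matrix $P=(p_{ij})$ has spectral radius below one. Arrivals, sizes and routing are independent.

A *move* is an external arrival, or the completion of a request together with the issue of the next one. Simultaneous moves are executed one at a time by a fixed rule, under which requests finishing in the same batch keep their arrival order.

Let $\lambda=\alpha+P^\top\lambda$, and discard classes with $\lambda_j=0$. For $j\in\mathcal J_s$, let $m_j$ be the mean number of tokens divided by $c_s$. The *load* of server $s$ is $\sum_{j\in\mathcal J_s}\lambda_jm_j$.

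The ordered queues, remaining token counts and current batches, with their remaining times, form a discrete-time Markov chain (DTMC). We restrict it to the states reachable from the empty state, where it is irreducible. The workload is *stable* if this chain is positive recurrent.

A *routing graph* $G$ is a directed graph on the servers, with loops allowed. A workload is *on $G$* if $p_{ij}>0$, $i\in\mathcal J_s$ and $j\in\mathcal J_{s'}$ imply that $(s,s')$ is an arc. In particular, two consecutive requests at one server require a loop.

## 3 Throughput Guarantees for Routing Graphs

Fix the servers, a routing graph $G$, and one of the two algorithms, used at every server. For a vector $\rho$ with positive entries and a strongly connected component $H$ of $G$, define
$$
\Lambda(H)=\begin{cases}\max_{s\in H}\rho_s,&\text{if $H$ is a ring and the algorithm is Sarathi-Serve},\\[2pt] \sum_{s\in H}\rho_s,&\text{otherwise.}\end{cases}
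$$

**Theorem 1.**

**(a) (Instability.)** *If $\Lambda(H)>1$ for some component $H$, then some workload on $G$ with loads at most $\rho$ has a transient DTMC. It can be chosen with Poisson arrivals, deterministic routes and deterministic token sizes.*

**(b) (Stability.)** *If $\Lambda(H)<1$ for every component $H$, then every workload on $G$ with loads at most $\rho$ is stable.*

Call an algorithm *throughput-optimal on $G$* if it stabilizes every workload on $G$ whose loads are all below one. The components of a graph are all rings or single vertices exactly when its cycles are pairwise vertex-disjoint. This gives the following.

**Corollary 2.** *Sarathi-Serve is throughput-optimal on $G$ if and only if the directed cycles of $G$, including loops, are pairwise vertex-disjoint. Orca is throughput-optimal on $G$ if and only if every cycle is a loop.*

We note four consequences.

1. **Some common cycles cost nothing.** Under Sarathi-Serve, a generator alternating with a critic is safe. So is a multi-turn agent on one prefill server and one decode server, modeled by $v_d=1$ at the first and $v_p=1$ at the second.
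2. **A local retry can remove the guarantee.** A loop is harmless in a DAG. Added to a ring of $S$ equally loaded servers, it lowers the guaranteed utilization from $1$ to $1/S$.
3. **The DAG condition of Dai et al. (2025) is sharp for their class of algorithms.** That class, the work-conserving $K$-FCFS algorithms, contains Orca.
4. **The Sarathi-Serve column holds for classical FIFO networks in slotted time.** With $b_s=1$, Sarathi-Serve is an ordinary FIFO server.

Part (b) is outlined in Section 4 and proved in Appendix A. Part (a) is immediate if some $\rho_s>1$: overload that server with one class. Its remaining cases are Propositions 3 and 4 in Section 5.

## 4 Throughput Optimality on Rings

Sarathi-Serve never has more than $b_s$ partly processed requests at server $s$, so its fluid limits are FIFO. Imagine two nearby probes of zero size circling a ring. All fluid between them stays between them until it leaves the ring, because every arc leads to the next server.

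The time gap between the probes changes in two ways. At an empty server it is unchanged. At a busy server it becomes the work of the fluid between them. New fluid enters in proportion to the gap.

Suppose that the gap is at most $M$, and that each class has at most $M$ time units of its nominal traffic between the probes. Both bounds then persist, and a busy server reduces the gap to at most $\rho_sM$. This is the maximum principle. While the ring is nonempty, each lap meets a busy server, so lap times decay geometrically and the ring drains in finite time.

## 5 Strongly Connected Servers Can Act as One

### 5.1 Components that are not rings

**Proposition 3.** *Let $H$ be a strongly connected component with at least two servers that is not a ring. If $\sum_{s\in H}\rho_s>1$, one workload of the kind described in Theorem 1(a) is transient under both algorithms.*

*Proof sketch.* Each agent follows the same closed walk twice, first with tiny requests and then with its real work. A cohort of $N$ agents within one lap of each other performs this work at one server at a time. It therefore takes about $N\sum_s\rho_s$ mean interarrival times, during which more than $N$ new agents arrive.

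The newcomers cannot overtake the cohort, but they are spread over many laps. To gather them, we use a cycle $A$ that misses some server $g$. The cohort first circles $A$ slowly while the newcomers catch up. It then blocks $g$ while they finish their own loops on $A$. This compresses them into one lap. Appendix B gives the full proof, including control of the agents that miss the gathering.

### 5.2 Orca can fail on rings

**Proposition 4.** *Let $H$ be a ring with $\sum_{s\in H}\rho_s>1$. Some workload of the kind described in Theorem 1(a) is transient under Orca.*

*Proof sketch.* Orca completes no request while it has a full batch of prefill tokens waiting. A cohort with long prompts is therefore held until all its prompts are processed, and is then released together. It moves around the ring as a block and uses one server at a time. Appendix C gives the full proof.

## 6 Future Directions and Conclusion

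The guaranteed throughput of both algorithms is determined by the strongly connected components of the routing graph. Each component keeps either its full capacity or the capacity of one server. Several questions remain.

- **Short workflows.** Proposition 3 uses a long route with widely separated request sizes. Bounding either may give intermediate guarantees.
- **Larger architectures.** We do not treat replicated ring stages, fork-join steps, or limits on batch size and memory.
- **The boundary.** Theorem 1 makes no claim when $\max_H\Lambda(H)=1$.

## Appendix A. Fluid Model Proof of Theorem 1(b)

Token sizes are bounded, so we may split each class by size and assume that sizes are deterministic. This changes neither the graph nor the loads.

### A.1 Fluid limits

Let $|x|$ be the number of agents in state $x$. Let $I_j$ and $D_j$ count arrivals to and departures from class $j$, with the initial requests included in $I_j$. Put $Q_j=I_j-D_j$. Let $W_s$ and $B_s$ be the unprocessed and the cumulative processed tokens at server $s$, divided by $c_s$. Tokens count as processed when their batch ends.

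Fix a sample path on which the strong law holds for the arrivals and for each class's sequence of routing decisions. Take initial states with $|x|\to\infty$, and scale time and space by $|x|$. The processes $D_j$ and $B_s$ have bounded increments per slot, so a subsequence converges uniformly on compact sets. The limits, for which we keep the same symbols, are Lipschitz with constants depending only on the model. They satisfy
$$I_j(t)=Q_j(0)+\alpha_jt+\sum_ip_{ij}D_i(t),\tag{1}$$
$$W_s(t)=W_s(0)+\sum_{j\in\mathcal J_s}m_j\big(I_j(t)-I_j(0)\big)-B_s(t),\tag{2}$$
$$0\le\dot B_s\le1,\qquad \dot B_s(t)=1\ \text{ if }W_s(t)>0.\tag{3}$$
Each request present has a positive, bounded number of unprocessed tokens. Hence $W_s=0$ if and only if $Q_j=0$ for all $j\in\mathcal J_s$. The last part of (3) follows because a server holding at least $b_s$ requests forms full batches.

**Lemma 5 (FIFO property).** *Under Sarathi-Serve, every fluid limit satisfies*
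$$D_j\big(t+W_s(t)\big)=I_j(t),\qquad j\in\mathcal J_s,\ t\ge0.\tag{4}$$

*Proof.* Call an unfinished request *active* if it has received a token. At the start of each batch, at most $b_s$ requests are active and at most one of them is in prefill. Indeed, if this holds for one batch, every active request receives a token in it. So all requests active afterwards were in that batch, and only the last prefill taken can be incomplete.

Consequently $W_s=\sum_{j\in\mathcal J_s}m_jQ_j$ and $B_s=\sum_{j\in\mathcal J_s}m_jD_j$ in the limit.

Requests receive their first tokens in arrival order. The departed requests thus form an initial segment of the arrival sequence, less at most $b_s$ requests. In the limit, the vectors $(D_j(t'))_{j\in\mathcal J_s}$ and $(I_j(t))_{j\in\mathcal J_s}$ are therefore coordinatewise comparable for all $t,t'$.

Take $t'=t+W_s(t)$. By (2) and (3), $W_s>0$ on $[t,t')$, so $\sum_jm_jD_j(t')=\sum_jm_jI_j(t)$. Comparability gives (4). ∎

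We treat the components in topological order. Suppose that all components before $H$ are empty from time $t_0$ on. By (1), their classes then depart at rates $\lambda_j$. After $t_0$, the classes of $H$ receive input from outside $H$ at constant rates $\tilde\alpha$, and
$$\lambda=\tilde\alpha+\tilde P^\top\lambda,$$
where $\tilde P$ and $\lambda$ are restricted to $H$. We show that $H$ empties within a time proportional to its content at $t_0$, and stays empty.

### A.2 Components with total load below one

Let $r=(\mathrm{Id}-\tilde P)^{-1}m\ge m$. With $j$ ranging over the classes of $H$, set
$$V=\sum_{s\in H}W_s+\sum_j(r_j-m_j)Q_j.$$
By (1) and (2), $\dot V=r^\top\tilde\alpha-\sum_{s\in H}\dot B_s$. Here $r^\top\tilde\alpha=m^\top\lambda\le\sum_{s\in H}\rho_s$. If $V>0$, some $W_s$ is positive, so $\dot V\le\sum_{s\in H}\rho_s-1<0$. This proves the claim for both algorithms.

### A.3 Rings under Sarathi-Serve

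**Lemma 6.** *Let $H$ be a ring with $\bar\rho=\max_{s\in H}\rho_s<1$. There is a constant $K$ such that, if $t\ge t_0$ and $H$ is nonempty throughout $(t,t+T)$, then $T\le K\sum_{s\in H}W_s(t)$.*

*Proof.* Shift time so that $t=0$, and number the servers along the ring modulo $S$. Define
$$\tau_0(\xi)=\xi,\qquad \tau_{n+1}(\xi)=\tau_n(\xi)+W_n(\tau_n(\xi)).$$
These functions are Lipschitz and nondecreasing. The lap map $\Phi=\tau_S$ satisfies $\tau_{nS}=\Phi^n$. Also $\Phi(\xi)\ge\xi$, with equality exactly when the ring is empty at time $\xi$.

**Step 1: Recursion.** For almost every $\xi>0$, all the derivatives
$$\theta_n=\tau_n'(\xi),\qquad \eta_{n,j}=(I_j\circ\tau_n)'(\xi)\quad(j\in\mathcal J_n)$$
exist. They satisfy
$$\theta_{n+1}=\begin{cases}\sum_{j\in\mathcal J_n}m_j\eta_{n,j},&W_n(\tau_n(\xi))>0,\\ \theta_n,&W_n(\tau_n(\xi))=0.\end{cases}\tag{5}$$
The first case follows from (2) and (3). In the second, the nonnegative function $\tau_{n+1}-\tau_n$ has a minimum at $\xi$.

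Within $H$, server $n+1$ is fed only by server $n$. Hence (1) and (4) give
$$\eta_{n+1,j}=\tilde\alpha_j\theta_{n+1}+\sum_{i\in\mathcal J_n}p_{ij}\eta_{n,i}.\tag{6}$$

**Step 2: Maximum principle.** Put $M_n=\max\{\theta_n,\max_j\eta_{n,j}/\lambda_j\}$. By (5), $\theta_{n+1}\le M_n$. By (6) and the traffic equations, $\eta_{n+1,j}\le M_n\lambda_j$. Thus $M_n$ is nonincreasing. The Lipschitz bounds give $M_0\le\bar M$ for a constant $\bar M\ge1$.

**Step 3: Contraction.** Suppose that $W_n(\tau_n(\xi))>0$. By (5) and Step 2, $\theta_{n+k}\le\bar\rho M_n$ for all $k\ge1$. Induction in (6) then gives
$$\eta_{n+k,j}\le\bar\rho M_n\lambda_j+(1-\bar\rho)M_n\big((\tilde P^\top)^k\lambda\big)_j.$$
Fix $k\ge1$ with $(\tilde P^\top)^k\lambda\le\lambda/2$. Then $M_{n+k}\le\gamma M_n$, where $\gamma=(1+\bar\rho)/2<1$.

If $\Phi^n(\xi)<T$, the lap starting at that time meets a nonempty server. With $L=k+1$, we conclude that
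$$\Phi^n(\xi)<T\quad\Longrightarrow\quad M_{(n+L)S}\le\gamma M_{nS}.\tag{7}$$

**Step 4: Summing the laps.** Take $z>\Phi(0)$ and $n\ge1$, and suppose that $\Phi^{n-1}(z)<T$. Since $\Phi^n(0)\le\Phi^{n-1}(z)$, (7) yields
$$\Phi^n(z)-\Phi^{n-1}(z)\le\Phi^n(z)-\Phi^n(0)=\int_0^z\theta_{nS}(\xi)\,d\xi\le\bar Mz\,\gamma^{\lfloor n/L\rfloor}.$$
Let $K_1=\bar ML/(1-\gamma)$. If $T>K_1z$, induction gives $\Phi^n(z)\le K_1z<T$ for all $n$. The iterates then converge to a fixed point of $\Phi$ in $(0,T)$, a contradiction.

Letting $z\downarrow\Phi(0)$ gives $T\le K_1\Phi(0)$. Since the $W_s$ are Lipschitz, $\Phi(0)$ is at most a constant times $\sum_sW_s(0)$. ∎

Applied at $t_0$, the lemma bounds the emptying time. Applied at the left end of a later nonempty interval, it shows that no such interval exists.

### A.4 Positive recurrence

The total fluid at time $t$ is at most $1+t\sum_j\alpha_j$. Induction over the components therefore gives one time $T$ by which every fluid limit is empty.

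Write $X$ for the DTMC and $n(x)=\lceil T|x|\rceil$. Then $|X(n(x))|/|x|\to0$ almost surely as $|x|\to\infty$. This ratio is at most one plus the scaled external arrivals, which are uniformly integrable. So $\mathbb E_x|X(n(x))|\le|x|/2$ outside a finite set.

We finish as in Dai (1995), using the criterion of Meyn and Tweedie (1994): an irreducible countable chain is positive recurrent if there are $V\ge0$, $n(x)\ge1$ and $\delta>0$ such that $\mathbb E_xV(X(n(x)))$ is always finite and is at most $V(x)-\delta n(x)$ outside a finite set. Take $V(x)=|x|$, with $n=1$ at the empty state. ∎

## Appendix B. Proof of Proposition 3

### B.1 Sample-path tools

This subsection is also used in Appendix C. All requests have $v_d=1$.

Fix a small $\epsilon>0$ and take $\epsilon^{-4}$ slots as the unit of time. The *work* of $v$ tokens at server $s$ is $\epsilon^4v/c_s$, and the *weight* of a request is the work of its tokens. A *light* request has $v_p=1$, and so has weight $O(\epsilon^4)$. Prescribed weights are realized by rounding $v_p$ up, with error $O(\epsilon^4)$. The longest batch time is $\bar t=O(\epsilon^4)$. Constants in $O(\cdot)$ depend only on the graph, the servers and $\rho$.

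We write $\prec$ for the order of moves and use the same symbol for a move and its time. Work done in an interval refers to the batches contained in it.

**Lemma 7.** *The following hold under both algorithms.*

1. *(Order.) Requests leave each server in arrival order. Hence, if two agents follow the same sequence of servers, the one that starts first completes every step first.*
2. *(Lower bound.) An interval is at least as long as the total weight of the requests that both arrive at and leave a given server within it.*
3. *(Upper bound.) If a request stays at server $s$ throughout an interval $J$, then $|J|$ is at most the work done by $s$ in $J$, plus $4\bar t$.*

*Proof.* Prefills finish in arrival order, and so do the single decode tokens. This gives the order property. The lower bound follows from $b/t^s_b\le c_s$. A batch that is not full contains every available token, so at most two such batches lie inside a request's stay. Every other batch inside $J$ is full, and its duration equals its work. At most two further batches cross the ends of $J$. ∎

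There are two Poisson streams. *Regular agents* arrive at rate $1$ and follow the whole route. *Seeds* arrive at rate $\epsilon^4$ and skip its light first part. The load of a server is therefore the total weight of the route there, plus $O(\epsilon^4)$.

Start from the empty state. Require that exactly $N_0\ge\epsilon^{-4}$ seeds, and no other agents, arrive at time $0$. Require also that, for all $t$, the number of regular arrivals in $(0,t]$ is within $\epsilon^4(N_0+t)$ of $t$, and the number of later seeds is at most $2\epsilon^4(N_0+t)$. By the strong law, this event has positive probability for large $N_0$. From now on we argue deterministically on this event.

Number the initial seeds and the regular agents in arrival order. They keep this order along the route. Later seeds are not numbered.

Call the work of light requests, decode tokens, rounding errors and later seeds *negligible*. Up to time $t$ it totals $O(\epsilon^4(N_0+t))$. Thus, for $N\ge N_0$ and times of order $N$, negligible work is $O(\epsilon^4N)$, and the number of regular arrivals in an interval equals its length up to $O(\epsilon^4N)$.

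### B.2 The workload

The component $H$ contains a cycle $A$, possibly a loop, that misses some server $g$. If $H$ has no Hamiltonian cycle, any cycle will do. Otherwise an additional arc shortcuts the Hamiltonian cycle.

Fix $a\in A$ and a closed walk $C$ from $a$ through all servers of $H$. Write $A$ and $C$ as words that start at $a$ and omit the final return. A traversal of $C$ is a *lap*, and a traversal of $A$ is a *round*.

Choose weights $w_1,\dots,w_q\in(0,1/2]$ and assign each to a server, with $w_q$ assigned to $g$. Since $\sum_s\rho_s>1$, we can arrange that the weights at each $s$ total less than $\rho_s$, while $w:=\sum_iw_i>1$. Put
$$h=4q+1,\qquad \nu=(h+4)|C|,\qquad \ell=20(\nu+1),\qquad\gamma=\frac{1+w}2,\qquad K=\frac{\gamma+1}{\gamma-1}.$$

The route consists of two passes through the word
$$C^h\,A^{4\ell}\,C^4.$$
We call its three parts the *front*, the *zone* and the *rear*. Seeds skip the first pass. All requests are light, except the following ones in the second pass.

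| Position | Server | Weight |
|---|---|---|
| One *heavy request* in front lap $4i$, $1\le i\le q$ | The server of $w_i$ | $w_i$ |
| Each of rounds $1,\dots,\ell$ | $a$ | $\epsilon$ |
| Each of rounds $\ell+1,\dots,4\ell$ | $a$ | $\epsilon^2/(12\ell)$ |
| One *gate request* in rear lap $1$ | $g$ | $\epsilon^2$ |

For small $\epsilon$, the loads are at most $\rho$.

Let $f_k(i)$, $z_k(i)$ and $r_k(i)$ be the moves at which agent $i$ starts front lap $k$, round $k$ and rear lap $k$ in its first pass. Write $F_k(i)$, $Z_k(i)$ and $R_k(i)$ for the second pass. Thus $f_{h+1}=z_1$, $r_5=F_1$, $F_{h+1}=Z_1$ and $Z_{4\ell+1}=R_1$.

### B.3 Growth of cohorts

Consider agents $x,\dots,y$, with $N=y-x+1\ge N_0$. Let $x'$ be the first numbered agent to arrive after $F_1(y)$. We call $x,\dots,y$ a *cohort* if, for some $d$ with $y\le d<x'$, the following hold.

- **(H1)** $F_1(y)\prec F_2(x)$.
- **(H2)** At $F_1(y)$, at most $\epsilon^3N$ agents $i<x$ have a non-light request left.
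- **(H3)** $d-y\le\epsilon^{3/2}N$, and either $d=y$ or $f_3(d)\prec F_1(x)$.
- **(H4)** $x'-1-d\le\epsilon^3N$.
- **(H5)** $y\le KN$.

The initial seeds form a cohort with $d=y$.

Agents $i\ge x'$ start their first pass after $y$ starts its second. By the order property, they stay behind $y$ in the word and issue only light requests until $y$ exits. By (H3)–(H5), $F_1(y)=O(N)$. The upper bound, applied along the route of $y$, then shows that $y$ exits at time $O(N)$.

Between $F_1(y)$ and that exit, the work not belonging to the cohort is therefore of two kinds. The *stragglers* $y<i\le d$ contribute $O(\epsilon^{3/2}N)$. Everything else contributes $O(\epsilon^3N)$.

**Lemma 8 (Catching up).** *Suppose that an agent is present throughout an interval $J$ and has at most $\nu$ different requests in it. Suppose that the servers other than $a$ do total work at most $\omega$ in $J$. Then the cohort issues and completes at most*
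$$\nu N+\big(\omega+O(\epsilon^4)\big)/\kappa$$
*requests of weight at least $\kappa$ at $a$ within $J$.*

*Proof.* Cut $J$ at the moves of the given agent. At most $\nu N$ of the counted requests straddle a cut or belong to that agent. By the order property, none of the others lies in a piece during which the agent is at $a$. The remaining pieces have total length at most $\omega+O(\epsilon^4)$ by the upper bound. Apply the lower bound to these pieces. ∎

**Lemma 9.** *For small $\epsilon$, every cohort of size $N$ is followed by a cohort $x',\dots,y'$ of size $N'\ge\gamma N$. At least $N/2$ agents are present throughout $[F_1(y),F_1(y')]$.*

*Proof.*

**Step 1: The heavy stages do not overlap.** By (H1) and the order property,
$$F_k(y)\prec F_{k+1}(x),\qquad 1\le k\le h.\tag{8}$$
All the cohort's $i$-th heavy requests therefore lie between $F_{4i-1}(y)$ and $F_{4i+1}(y)$. These intervals are disjoint. With $t_1=F_h(y)$, the lower bound gives
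$$t_1-F_1(y)\ge wN.\tag{9}$$
At $t_1$ the cohort has finished its heavy requests. By (8), none of it has entered the zone.

**Step 2: The stragglers clear their first zone.** Suppose $d>y$. By (H3) and the order property, $z_1(d)\prec F_{4q}(x)$. The interval from $F_{4q}(x)$ to $t_1$ has length at least $w_qN$. During it, the cohort is in laps $4q-1$ to $4q+1$, so its only non-light requests are at $g\notin A$. The servers of $A$ thus do $O(\epsilon^{3/2}N)$ work. By the upper bound, $d$ has left the zone by $t_1$.

Whether or not $d>y$, agent $d$ has at most $\nu$ requests between $t_1$ and $Z_1(d)$.

**Step 3: The stragglers catch up.** Let $u=x+\lfloor N/20\rfloor$. We claim that $Z_1(d)\prec Z_{\ell+1}(u)$.

Otherwise, apply Lemma 8 to $d$ between $t_1$ and $Z_{\ell+1}(u)$, with $\kappa=\epsilon$ and $\omega=O(\epsilon^{3/2}N)$. It allows at most $(\nu+O(\epsilon^{1/2}))N$ requests. But agents $x,\dots,u$ issue and complete at least $\ell N/20=(\nu+1)N$ of them. This proves the claim.

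The order property now gives
$$Z_k(y)\preceq Z_k(d)\prec Z_{k+\ell}(u),\qquad 1\le k\le3\ell+1.\tag{10}$$
Put $t_2=Z_{2\ell+1}(u)$. By (10), all agents $i\le d$ have finished round $\ell$ at $t_2$. Apart from negligible work, each has at most $\epsilon^2/4$ left at $a$ and at most $\epsilon^2$ left at $g$.

Let $y'$ be the last numbered agent to arrive before $t_2$, and put $N'=y'-x'+1$. By (9),
$$N'\ge(w-O(\epsilon^4))N\ge\gamma N.$$
Also $y'\le(K+1)N+N'\le KN'$. This is (H5) for the new cohort.

**Step 4: The newcomers catch up.** We claim that $z_1(y')\prec R_1(u)$.

Otherwise, $y'$ stays in the front from $t_2$ to $R_1(u)$. Apply Lemma 8 to it, with $\kappa=\epsilon^2/(12\ell)$. Only agents before $u$ can reach their gate requests in this interval, so $\omega\le\epsilon^2N/20+O(\epsilon^3N)$. The lemma allows at most
$$\nu N+0.6\,\ell N+O(\epsilon N)\le0.7\,\ell N$$
requests. By (10), however, every agent in $(u,y]$ performs rounds $2\ell+1,\dots,3\ell$ within the interval. That gives at least $\ell(0.95N-1)$ requests, a contradiction.

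**Step 5: The gate gathers them.** The interval from $R_1(u)$ to $R_2(y)$ contains the gate requests of $u,\dots,y$. Its length is therefore at least $0.95\,\epsilon^2N$. During it, the servers of $A$ do at most $\epsilon^2N/4+O(\epsilon^3N)$ work. Both $y'$ and $d$ entered the zone before it began. By the upper bound,
$$r_1(y')\prec R_2(y),\qquad R_1(d)\prec R_2(y).\tag{11}$$
Since $x'$ is behind $y$, we obtain $r_1(y')\prec r_2(x')$. The rear of the first pass and the front of the second form a single power of $C$. The order property thus gives $F_1(y')\prec F_2(x')$, which is (H1).

**Step 6: The new stragglers.** Let $t_3=R_3(y)$. From (11) and the order property,
$$R_2(d)\prec t_3,\qquad r_2(y')\prec t_3\prec r_3(x')\prec F_1(y').\tag{12}$$
After $t_3$, all agents $i\le d$ have only light requests left. Together with (H4), this gives (H2) for the new cohort.

Let $d'$ be the last numbered agent to arrive before $t_3$. The total work done between $t_2$ and $t_3$ is $O(\epsilon^2N)$. The upper bound, applied to $y$, gives $t_3-t_2=O(\epsilon^2N)$. Hence $d'-y'\le\epsilon^{3/2}N'$. Moreover, $f_1(d')\prec r_3(x')$ by (12), so $f_3(d')\prec r_5(x')=F_1(x')$. This is (H3).

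**Step 7: Few agents arrive after the new stragglers.** Let $J$ be the interval from $t_3$ to $F_1(y')$. Agents $i\le d$ have only light requests in $J$. So do agents $i\ge x'$, because $F_1(y')\prec F_2(x')$. At most $\epsilon^3N$ numbered agents lie between these two groups.

Each of those agents has at most one heavy request in $J$. To reach a second, it would have to start and finish three laps after $t_3$. Since $r_2(y')\prec t_3$, the order property makes $y'$ reach $r_5(y')=F_1(y')$ first.

Applying the upper bound to $y'$ gives
$$|J|\le\big(\tfrac12+O(\epsilon)\big)\epsilon^3N+O\big(\epsilon^4(N+|J|)\big).$$
So at most $\epsilon^3N'$ regular agents arrive in $J$. This is (H4).

Finally, agents $u,\dots,y$ are present from $F_1(y)$ to $t_2$, and agents $x',\dots,y'$ are present from $t_2$ to $F_1(y')$. ∎

Iterating Lemma 9 shows that, with positive probability, the chain never returns to the empty state. It is irreducible, so it is transient. ∎

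## Appendix C. Proof of Proposition 4

We use the conventions of Section B.1. Label the ring $1\to2\to\dots\to S\to1$. Since $S\ge2$, we can choose $0<w_s<\min(\rho_s,1)$ with $w=\sum_sw_s>1$. Define $\gamma$ and $K$ from $w$ as before.

The route is a light lap, a second lap with weight $w_s$ at server $s$, and a final request of weight $\epsilon$ at server $1$. Seeds skip the first lap. For small $\epsilon$, the loads are at most $\rho$.

Let $T_s(i)$ be the move at which agent $i$ reaches server $s$ in its second lap, and let $T_{S+1}(i)$ be the end of that lap. Call $x,\dots,y$ a *cohort* of size $N=y-x+1\ge N_0$ if the following hold.

- **(O1)** $T_1(y)-T_1(x)\le\epsilon^3N$.
- **(O2)** At most $\epsilon^3N$ agents $i>y$, called *stragglers*, arrive before $T_1(y)$.
- **(O3)** Every agent $i<x$ has finished its second lap by $T_1(y)$.
- **(O4)** $y\le KN$.

The initial seeds form a cohort. Agents after the stragglers follow $y$ through the servers $1,\dots,S,1$. They therefore have only light requests until $y$ leaves $S$, and they cannot pass server $1$ in their second lap until $y$ exits. As before, $y$ exits at time $O(N)$. We construct the next cohort in three steps.

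**Step 1: The cohort moves as a block.** We show by induction on $s$ that all but $O(\epsilon^3N)$ members reach $s$ within time $O(\epsilon^3N)$ before $T_s(y)$. For $s=1$ this is (O1).

Assume it for $s$. By the lower bound, all but $O(\epsilon^3N)$ members, including $y$, are still at $s$ at time $T_s(y)+\bar t$. Let $e_s$ be the first later time at which $s$ completes a request. The batch ending at $e_s$ contains a decode token. Under Orca, it therefore contains every prefill token that was waiting when it began. All requests that arrived at $s$ by $T_s(y)$ have thus finished prefill at $e_s$, and
$$e_s-T_s(y)\ge w_sN-O(\epsilon^3N).\tag{13}$$

Let $J$ be the interval from $e_s$ to $T_{s+1}(y)$. By (O3), the non-negligible work at $s$ in $J$ comes from stragglers and, if $s=1$, from final requests of the cohort. The latter number $O(\epsilon^3N+|J|)$: a member that leaves server $1$ in $J$ must complete a request of weight $w_S$ at $S$ before it returns. The upper bound gives $|J|\le O(\epsilon^3N)+O(\epsilon)|J|$. Hence $|J|=O(\epsilon^3N)$, which completes the induction.

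Summing (13) gives
$$e_S-T_1(y)\ge(w-O(\epsilon^3))N.\tag{14}$$

**Step 2: The newcomers collect at server $S$.** Server $S$ completes nothing strictly between $T_S(y)+\bar t$ and $e_S$, an interval of length at least $w_SN/2$. During it, the other servers do $O(\epsilon^3N)$ work. Within time $O(\epsilon^3N)$, every numbered agent past its first lap is therefore at $S$ or has exited. From then until $e_S$, the other servers do only negligible work.

Let $y'$ be the last numbered agent to arrive by $e_S-\epsilon^{7/2}N$. By the upper bound, it reaches $S$ before $e_S$, behind all numbered agents that are in their second lap. Let $x'$ be the first agent that has not started its second lap before $e_S$. Then (O3) holds for $x',\dots,y'$.

We have $x'\le y+\epsilon^3N+1$. So (14) gives $N':=y'-x'+1\ge\gamma N$, and (O4) follows from $y'\le(K+1)N+N'$.

**Step 3: They are released together.** All but $O(\epsilon^3N)$ of the old cohort issue their final requests at or after $e_S$. By the lower bound, $y$ exits no earlier than $e_S+\epsilon N/2$. Between $e_S$ and that exit, the only non-negligible work at $S$ belongs to the stragglers. The upper bound, applied to $y'$, gives
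$$e_S\le T_1(x')\le T_1(y')\le e_S+w_S\epsilon^3N+O(\epsilon^4N).$$
Since $w_S<1$, this proves (O1). The number of regular arrivals after $y'$ and before $T_1(y')$ is at most $(w_S+O(\epsilon^{1/2}))\epsilon^3N\le\epsilon^3N'$, which proves (O2).

At least $N/2$ members of the old cohort are present until $e_S$, and the new cohort is present from $e_S$ until $T_1(y')$, apart from $O(\epsilon^3N)$ members. Iterating, the network never empties on an event of positive probability. The DTMC is therefore transient. ∎
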